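# A One-Pass Proof of the Generalization Bounds for Bayesian Mixture Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meir and Zhang (2003) established a data-dependent bound on the loss of a mixture of hypotheses, valid for Lipschitz losses that may be unbounded and non-convex. Such bounds are ordinarily obtained by combining a concentration inequality, a symmetrization argument with a ghost sample, and the contraction principle. We give a proof that invokes none of these results. A three-line inequality about a single observation shows that one explicit sequence is a supermartingale. This sequence starts at the complexity term of the bound and ends at the uniform deviation, so a scalar Chernoff estimate completes the argument. The proof is self-contained, needs no additional assumption, and yields a confidence term smaller than the original by a factor of $\sqrt2$.

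## 1. Introduction and Motivation

Bayesian procedures often predict by averaging hypotheses with weights that depend on the data, and so do Bagging and Boosting. The average may be much richer than its components, and one would like a finite-sample guarantee for it that does not rely on a correct model. Meir and Zhang (2003) provided such a guarantee. Their main result (Theorem 10 of that paper) bounds the true loss of every mixture by its empirical loss plus a penalty determined by the mixture weights. Their entropic and norm-based bounds are special cases.

The substance of the result is a uniform bound over a fixed class $\mathcal F$. Let $G$ be the largest amount by which the true loss exceeds the empirical loss on $\mathcal F$, let $\kappa$ be the Lipschitz constant of the loss $\ell$, and let $R_n$ denote Rademacher complexity. The established proof, in the tradition of Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002), has three stages:

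$$
G\le \mathbf E G+\text{deviation},\qquad
\mathbf E G\le 2R_n(\ell\circ\mathcal F),\qquad
R_n(\ell\circ\mathcal F)\le\kappa R_n(\mathcal F).
$$

The first is an induction over the sample. The second introduces a ghost sample and exchanges its points with the original ones. The third is another induction over the sample.

Later work has refined the individual ingredients. Kontorovich (2014) gave a short martingale proof of an unbounded concentration inequality, and Maurer and Pontil (2021) obtained related inequalities by the entropy method. Kakade et al. (2008) streamlined the estimation of $R_n(\mathcal F)$ under convex constraints. The division into stages persists in recent treatments (e.g., Bandeira et al., 2026, Eshima et al., 2026), and the simplest earlier proof known to us goes through all three.

The contribution of this paper is a proof with a single induction and no ghost sample. Neither of the intermediate quantities $\mathbf EG$ and $R_n(\ell\circ\mathcal F)$ appears in it. The point is that, inside a supremum, one centered loss can be replaced directly by one randomly signed *prediction* (Lemma 1). This replacement can be made during the induction that the tail bound requires in any case.

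The sequence we use is adapted from the *random playout* potentials of online learning (Cesa-Bianchi and Shamir, 2011, Rakhlin et al., 2012). A particularly close form, with past losses and future signed predictions, is used by Wu et al. (2024) to bound the regret of a forecaster under a convex loss. Here the losses are centered, and there is no forecaster, minimax argument or convexity. Other borrowed steps are credited where they occur.

Section 2 describes the setting, and Section 3 proves the bound for a fixed class. Section 4 deduces the main theorem and then its entropic and norm-based forms. Section 5 concludes.

Logarithms are natural unless a base is shown, and vectors are in boldface. A subscript on $\mathbf E$ indicates the variables being averaged. The symbols $\sigma,\sigma_1,\sigma_2,\dots$ denote independent uniform signs, independent of the data, and $\mathbf E_\sigma$ averages over all signs present. As in the original paper, the suprema that occur are taken to be measurable.

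## 2. Mixture Algorithms with Convex Constraints

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)$. For a real-valued predictor $f$ and a point $z=(x,y)$, write $\ell_f(z)=\ell(y,f(x))$, and set

$$
L(f)=\mathbf E\,\ell_f(Z),\qquad \hat L(f)=\frac1n\sum_{i=1}^n\ell_f(Z_i).
$$

The empirical and expected Rademacher complexities of a nonempty class $\mathcal F$ are

$$
\hat R_n(\mathcal F)=\mathbf E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(X_i),\qquad R_n(\mathcal F)=\mathbf E\hat R_n(\mathcal F).
$$

Both lie in $[0,\infty]$. We work under the hypotheses of Meir and Zhang (2003, Theorem 8).

**Assumption 1** *There are positive constants $\kappa$ and $M$ such that, for all $f,f'\in\mathcal F$, all $z=(x,y)$ and all $\lambda>0$,*

$$
|\ell_f(z)-\ell_{f'}(z)|\le\kappa|f(x)-f'(x)|, \tag{1}
$$

$$
\log\mathbf E\sup_{f\in\mathcal F}\cosh(2\lambda\ell_f(Z))\le\lambda^2M^2/2. \tag{2}
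$$

In terms of the envelope $B(z)=\sup_{f\in\mathcal F}|\ell_f(z)|$, condition (2) reads $\mathbf E\cosh(\lambda B(Z))\le e^{\lambda^2M^2/8}$. In particular, $B(Z)$ is integrable.

Now let $\mathbf h=(h_1,h_2,\dots)$ be a sequence of hypotheses and $\Pi$ the set of probability vectors. Each $\mathbf q\in\Pi$ defines a mixture $f_q=\sum_jq_jh_j$. Given a non-negative constraint function $g$ on $\Pi$, put

$$
\mathcal F_A=\{f_q:\ \mathbf q\in\Pi,\ g(\mathbf q)\le A\},\qquad \Upsilon(A)=R_n(\mathcal F_A).
$$

In applications $g$ is convex, although the main theorem does not require this.

## 3. A Uniform Bound for Unbounded Losses

Throughout this section $\mathcal F$ satisfies Assumption 1, and all suprema range over $\mathcal F$. We begin with the inequality for one observation. The function $c$ will later hold the contributions of the other observations.

**Lemma 1** *For every bounded function $c:\mathcal F\to\mathbb R$,*

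$$
\mathbf E_Z\sup_f\{c(f)+L(f)-\ell_f(Z)\}\le\mathbf E_X\mathbf E_\sigma\sup_f\{c(f)+2\kappa\sigma f(X)\}.
$$

**Proof** Give half of $c$ to the true loss and half to the observed loss. The left-hand side is then at most

$$
\begin{aligned}
&\sup_{f'}\left\{\frac{c(f')}2+L(f')\right\}+\mathbf E_Z\sup_f\left\{\frac{c(f)}2-\ell_f(Z)\right\}\\
&\quad\overset{(a)}\le\mathbf E_Z\sup_{f,f'}\left\{\frac{c(f')+c(f)}2+\ell_{f'}(Z)-\ell_f(Z)\right\}\\
&\quad\overset{(b)}\le\mathbf E_X\sup_{f,f'}\left\{\frac{c(f')+c(f)}2+\kappa f'(X)-\kappa f(X)\right\}.
\end{aligned}
$$

In (a) we wrote $L(f')=\mathbf E_Z\ell_{f'}(Z)$, with the same $Z$ as in the second term, and used $\sup\mathbf E\le\mathbf E\sup$. In (b) we used (1). No absolute value is needed there, because $f$ and $f'$ may be interchanged. The last supremum equals

$$
\tfrac12\sup_{f'}\{c(f')+2\kappa f'(X)\}+\tfrac12\sup_f\{c(f)-2\kappa f(X)\},
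$$

which is the required average over $\sigma$. □

The interchange in (b) is the device used in Lemma 5 of Meir and Zhang (2003). There, the pair $f,f'$ arises from the two values of a sign already attached to the loss, which is why symmetrization has to come first. Here the true and the observed loss supply the pair.

**Theorem 2** *Let $\mathcal F$ satisfy Assumption 1 and let $0<\delta<1$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
L(f)\le\hat L(f)+2\kappa R_n(\mathcal F)+M\sqrt{\frac{\log(1/\delta)}n}.
$$

**Proof** We may assume $R_n(\mathcal F)<\infty$, in which case all the quantities below are almost surely finite.¹ For $0\le k\le n$, define the following function of $Z_1,\dots,Z_k$:

$$
V_k=\mathbf E_{X_{k+1},\dots,X_n}\mathbf E_\sigma\sup_f\left\{\sum_{i\le k}\bigl(L(f)-\ell_f(Z_i)\bigr)+2\kappa\sum_{i>k}\sigma_if(X_i)\right\}. \tag{3}
$$

Thus $V_0=2\kappa nR_n(\mathcal F)$ and $V_n=n\sup_f\{L(f)-\hat L(f)\}$.

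Fix $k\ge1$ and $Z_1,\dots,Z_{k-1}$. Let $c(f)$ be the expression in braces in (3) with its $k$th term deleted, and let $\mathbf E_c$ average over the variables with index $i>k$. These are independent of $(Z_k,\sigma_k)$, and

$$
\begin{aligned}
V_k&=\mathbf E_c\sup_f\{c(f)+L(f)-\ell_f(Z_k)\},\\
V_{k-1}&=\mathbf E_c\mathbf E_{X_k}\mathbf E_{\sigma_k}\sup_f\{c(f)+2\kappa\sigma_kf(X_k)\}.
\end{aligned}
$$

Lemma 1 therefore gives $\mathbf E_{Z_k}V_k\le V_{k-1}$. Set $U=V_k-\mathbf E_c\sup_f\{c(f)+L(f)\}$. The subtracted term does not depend on $Z_k$, and $|\ell_f(Z_k)|\le B(Z_k)$ for every $f$. Hence

$$
V_k-V_{k-1}\le U-\mathbf E_{Z_k}U,\qquad |U|\le B(Z_k).
$$

For $\lambda>0$, Jensen's inequality, the inequality $ab\le((a+b)/2)^2$, and (2) give in turn

$$
\mathbf E_{Z_k}e^{\lambda(V_k-V_{k-1})}
\le\mathbf E_{Z_k}e^{\lambda U}\cdot\mathbf E_{Z_k}e^{-\lambda U}
\le\bigl(\mathbf E_{Z_k}\cosh(\lambda U)\bigr)^2
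\le e^{\lambda^2M^2/4}. \tag{4}
$$

Applying (4) for $k=n,\dots,1$ yields $\mathbf Ee^{\lambda(V_n-V_0)}\le e^{n\lambda^2M^2/4}$. By Markov's inequality with $\lambda=2\varepsilon/M^2$,

$$
\mathbf P\{V_n-V_0>n\varepsilon\}\le e^{-n\varepsilon^2/M^2}.
$$

Take $\varepsilon=M\sqrt{\log(1/\delta)/n}$. □

¹ Jensen's inequality over the signs gives $0\le\mathbf E_\sigma\sup_f\sum_{i>k}\sigma_if(X_i)\le n\hat R_n(\mathcal F)$. So, almost surely, each of these finitely many signed sums is bounded above on $\mathcal F$, and also below, by reversing the signs. Thus $c$ is almost surely bounded. Once the signs are averaged, each supremum in the proof is bounded in absolute value by the integrable variable $\sum_{i=1}^n(\mathbf EB(Z)+B(Z_i))+2\kappa n\hat R_n(\mathcal F)$. This justifies exchanging the remaining expectations.

Theorem 2 is Theorem 8 of Meir and Zhang (2003), with $\log(1/\delta)$ in place of $2\log(1/\delta)$. The gain comes from the middle inequality of (4). Controlling an increment by deleting one summand is a classical idea (Yurinskii, 1974), which also appears in their Lemma 17.

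**Remark 3** Their concentration inequality (Theorem 3 of that paper) was not needed, but the same computation proves it. Let $G=\sup_f\{L(f)-\hat L(f)\}$, replace (3) by $V_k=\mathbf E[nG\mid Z_1,\dots,Z_k]$, and take $c(f)=\sum_{i\ne k}(L(f)-\ell_f(Z_i))$. Now $\mathbf E_{Z_k}V_k=V_{k-1}$ holds without Lemma 1. Under (2) alone, we obtain $G\le\mathbf EG+M\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$.

**Remark 4** The proof also applies where exchanging points with an independent ghost sample would change the joint law. Suppose each $X_k$ has the law of $X$ and is independent of $Z_1,\dots,Z_{k-1}$, while $Y_k$ may depend on both $X_k$ and the past. Suppose also that (2) holds for the conditional law of $Z_k$ given the past, and let $L_k(f)$ be the mean of $\ell_f$ under that law. Write $L_i$ for $L$ in the $i$th term of (3). No future label occurs in (3), so the proof is unchanged, and Theorem 2 holds with $n^{-1}\sum_kL_k(f)$ in place of $L(f)$. For earlier results in this setting, see Rakhlin et al. (2011), who use sequential symmetrization, and Okoroafor et al. (2026).

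## 4. Data-dependent Bounds

It remains to let the level $A$ depend on the mixture. We use the same union bound over a geometric grid as Meir and Zhang (2003).

**Theorem 5 (Main theorem)** *Suppose that each nonempty class $\mathcal F_A$, $A>0$, satisfies Assumption 1 with constants $\kappa(A)$ and $M(A)$. Fix $g_0>0$, $s>1$ and $0<\delta<1$, and let $\tilde g(\mathbf q)=s\max(g(\mathbf q),g_0)$. With probability at least $1-\delta$, every $\mathbf q\in\Pi$ with $g(\mathbf q)<\infty$ satisfies*

$$
L(f_q)\le\hat L(f_q)+2\kappa(\tilde g(\mathbf q))\,\Upsilon(\tilde g(\mathbf q))+\Gamma(\mathbf q),
$$

*where*

$$
\Gamma(\mathbf q)=M(\tilde g(\mathbf q))\sqrt{\frac{2\log\log_s(s\tilde g(\mathbf q)/g_0)+\log(1/\delta)}n}.
$$

**Proof** For $i\ge1$ let $A_i=g_0s^i$, ignoring any $i$ for which $\mathcal F_{A_i}$ is empty. Put $G_i=\sup_{f\in\mathcal F_{A_i}}\{L(f)-\hat L(f)\}$ and

$$
\varepsilon_i=\inf_{A\ge A_i}\left\{2\kappa(A)\Upsilon(A)+M(A)\sqrt{\frac{\log(i(i+1)/\delta)}n}\right\}. \tag{5}
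$$

For each $A\ge A_i$ we have $\mathcal F_{A_i}\subseteq\mathcal F_A$. By Theorem 2, $G_i$ exceeds the expression in braces with probability at most $\delta/(i(i+1))$. Letting that expression decrease to its infimum gives the same bound on $\mathbf P\{G_i>\varepsilon_i\}$. These bounds sum to at most $\delta$, so with probability at least $1-\delta$ we have $G_i\le\varepsilon_i$ for all $i$.

Given $\mathbf q$, choose $i=\lfloor\log_s(\tilde g(\mathbf q)/g_0)\rfloor\ge1$. Then

$$
g(\mathbf q)\le A_i\le\tilde g(\mathbf q),\qquad i(i+1)\le\bigl(\log_s(s\tilde g(\mathbf q)/g_0)\bigr)^2.
$$

Thus $f_q\in\mathcal F_{A_i}$, and taking $A=\tilde g(\mathbf q)$ in (5) proves the claim. □

Theorem 10 of Meir and Zhang (2003) is the same statement with $\sqrt2\,\Gamma(\mathbf q)$ in place of $\Gamma(\mathbf q)$, so its proof is now complete. The infimum in (5) serves only to avoid assuming that $\kappa(A)$ and $M(A)$ are monotone.

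The explicit forms of the bound (their Theorems 12, 13 and 15) follow by inserting known estimates of $\Upsilon$. For completeness we prove these estimates as well. Neither requires an induction.

### 4.1 Entropic Constraints

Let $\nu\in\Pi$ be a prior that does not depend on the data, and let $g(\mathbf q)=D(\mathbf q\|\nu)=\sum_jq_j\log(q_j/\nu_j)$. The calculation below is that of Meir and Zhang (2003, Lemma 11).

**Corollary 6** *Under the conditions of Theorem 5, let $\Delta^2=n^{-1}\mathbf E\sup_j\sum_ih_j(X_i)^2$. With probability at least $1-\delta$, every $\mathbf q\in\Pi$ with $D(\mathbf q\|\nu)<\infty$ satisfies*

$$
L(f_q)\le\hat L(f_q)+2\Delta\,\kappa(\tilde g(\mathbf q))\sqrt{\frac{2\tilde g(\mathbf q)}n}+\Gamma(\mathbf q).
$$

**Proof** Assume $\Delta<\infty$, and put $\mathbf W=\sum_i\sigma_i\mathbf h(X_i)$ and $v=\sup_j\sum_ih_j(X_i)^2$. For $\lambda>0$, concavity of the logarithm gives

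$$
\lambda\langle\mathbf q,\mathbf W\rangle-D(\mathbf q\|\nu)=\sum_{j:\,q_j>0}q_j\log\frac{\nu_je^{\lambda W_j}}{q_j}\le\log\sum_j\nu_je^{\lambda W_j}.
$$

Also $\mathbf E_\sigma e^{\lambda W_j}=\prod_i\cosh(\lambda h_j(X_i))\le e^{\lambda^2v/2}$. By Jensen's inequality,

$$
n\hat R_n(\mathcal F_A)\le\inf_{\lambda>0}\left\{\frac A\lambda+\frac{\lambda v}2\right\}=\sqrt{2Av}.
$$

Taking expectations gives $\Upsilon(A)\le\Delta\sqrt{2A/n}$, and Theorem 5 applies. □

### 4.2 Norm-Based Constraints

Let $1<p<\infty$ and $1/p+1/r=1$. Put $p'=\max(p,2)$ and $r'=\min(r,2)$, so that $1/p'+1/r'=1$, and take $g(\mathbf q)=\|\mathbf q\|_p^{p'}/p'$. We need the classical type inequality for the $r$-norm (see Ledoux and Talagrand, 1991). The proof below uses the zero-bias identity for a random sign (Goldstein and Reinert, 1997).

**Lemma 7** *For any vectors $\mathbf a_1,\dots,\mathbf a_n$ of finite $r$-norm,*

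$$
\mathbf E_\sigma\Bigl\|\sum_i\sigma_i\mathbf a_i\Bigr\|_r\le\Bigl(\max(1,r-1)\sum_i\|\mathbf a_i\|_r^{r'}\Bigr)^{1/r'}.
$$

**Proof** Let $\mathbf W=\sum_i\sigma_i\mathbf a_i$. It suffices to bound $N=(\mathbf E\|\mathbf W\|_r^r)^{1/r}$. If $r\le2$, sum the inequalities $\mathbf E|W_j|^r\le(\sum_ia_{ij}^2)^{r/2}\le\sum_i|a_{ij}|^r$ over $j$.

If $r>2$, form $\mathbf W^{(i)}$ from $\mathbf W$ by replacing $\sigma_i$ with an independent uniform variable on $[-1,1]$. By convexity, $\mathbf E\|\mathbf W^{(i)}\|_r^r\le N^r$. For $\phi(t)=|t|^{r-2}t$, the fundamental theorem of calculus gives $\mathbf E\,\sigma_i\phi(W_j)=a_{ij}\mathbf E\,\phi'(W_j^{(i)})$. Therefore

$$
N^r=\sum_j\mathbf E\,W_j\phi(W_j)=(r-1)\sum_i\mathbf E\sum_ja_{ij}^2|W_j^{(i)}|^{r-2}\le(r-1)N^{r-2}\sum_i\|\mathbf a_i\|_r^2,
$$

by Hölder's inequality with exponents $r/2$ and $r/(r-2)$. Thus $N^2\le(r-1)\sum_i\|\mathbf a_i\|_r^2$. □

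**Corollary 8** *Under the conditions of Theorem 5, let*

$$
\Delta_r=\bigl(\mathbf E\|\mathbf h(X)\|_r^{r'}\bigr)^{1/r'},\qquad C_r=(p')^{1/p'}\max(1,r-1)^{1/r'}.
$$

*With probability at least $1-\delta$, every $\mathbf q\in\Pi$ satisfies*

$$
L(f_q)\le\hat L(f_q)+2C_r\Delta_r\,\kappa(\tilde g(\mathbf q))\left(\frac{\tilde g(\mathbf q)}n\right)^{1/p'}+\Gamma(\mathbf q).
$$

**Proof** Assume $\Delta_r<\infty$. The constraint $g(\mathbf q)\le A$ means $\|\mathbf q\|_p\le(p'A)^{1/p'}$, so Hölder's inequality gives

$$
n\hat R_n(\mathcal F_A)\le(p'A)^{1/p'}\,\mathbf E_\sigma\Bigl\|\sum_i\sigma_i\mathbf h(X_i)\Bigr\|_r.
$$

Lemma 7 and Jensen's inequality yield $\Upsilon(A)\le C_r\Delta_r(A/n)^{1/p'}$, and Theorem 5 applies. □

The complexity terms in Corollaries 6 and 8 agree with the original ones, and the confidence terms are smaller by a factor of $\sqrt2$.

## 5. Conclusion

The data-dependent bound of Meir and Zhang (2003) follows from one inequality for a single observation, one pass through the sample, and a union bound. The Lipschitz condition is used to show that the sequence (3) has non-positive drift, and the moment condition is used to control its increments. The ghost sample and the separate induction for contraction are not needed. Since Theorem 2 makes no use of the mixture structure, the same argument proves the Rademacher bound for any class of real-valued predictors satisfying Assumption 1.
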